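# Dynamic Fair Division with Few Missed Trades

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider allocating $T$ indivisible items online to a fixed number of additive agents. Values are independent draws from continuous distributions on $[0,1]$, and the algorithm sees only how each agent ranks the items so far. Benadè, Halpern and Psomas showed that, already for two agents, no such algorithm is both envy-free and free of mutually beneficial swaps with high probability. We ask how many swaps have to remain.

Suppose that deleting $k$ items must eliminate all swaps. Let $G$ be the second smallest Gini coefficient among the agents' distributions, and let $\lambda=(k+1)G$. For $G\le1/3$ and $T\to\infty$, the best probability of meeting this requirement together with envy-freeness is $\lambda^{\Theta(1)}$ when $\lambda\le1/2$, and $1-e^{-\Theta(\lambda)}$ when $\lambda\ge1/2$. The constants depend only on the number of agents.

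Two stronger goals are far more expensive. For an algorithm that knows neither the horizon nor the distributions and is almost surely eventually envy-free, the optimal number of deletions has order $\sqrt{T\log\log T}$ in the lim sup sense. For two agents with uniform values, envy-freeness and full Pareto optimality up to $k(T)$ items are achievable with high probability exactly when $k(T)/\sqrt T\to\infty$.

## 1 Introduction

A food bank sends each donation to a pantry on the day it arrives. Pantries can say whether they like today's donation more than an earlier one, but they cannot put a number on it. At the end of the year the food bank would like to hear neither of two complaints: that one pantry would rather have had another's deliveries, or that two pantries would both have gained by exchanging a pair of them.

Benadè, Halpern and Psomas [BHP22] introduced this model. For i.i.d. values, they gave an algorithm that is envy-free and nearly welfare-maximizing with high probability. They also proved, for two agents, that the two complaints cannot both be avoided with high probability [BHP22, Theorem 4]. With a small constant probability the first item goes to the wrong agent, and avoiding swaps with that item then forces envy.

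This leaves the size of the conflict undetermined. Their algorithm misallocates $o(T)$ items, while their impossibility proof rests on one item. We ask:

> *How many mutually beneficial swaps must an envy-free algorithm leave behind?*

### 1.1 Our Contribution

Call an allocation *one-swap Pareto optimal (PO) up to $k$ items* if no mutually beneficial swap remains after at most $k$ items are deleted. The least such $k$ is within a factor of two of the maximum number of disjoint swaps. Define
$$p_k=\limsup_{T\to\infty}\ \sup_{\text{algorithms}}\ \Pr[\text{the allocation at time $T$ is envy-free and one-swap PO up to $k$ items}].$$
The algorithms here may know $T$ and the distributions, which need not be identical.

**Theorem 1.** *For every $n\ge2$ there are $c,C>0$ with the following property. Let $n$ agents have independent values from continuous distributions on $[0,1]$ whose second smallest Gini coefficient is $G\le1/3$. Let $k\ge0$ and $\lambda=(k+1)G$. Then*
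$$\lambda^{C}\le p_k\le\lambda^{c}\quad\text{if }\lambda\le\tfrac12,\qquad\qquad e^{-C\lambda}\le1-p_k\le e^{-c\lambda}\quad\text{if }\lambda\ge\tfrac12 .$$

Thus the least $k+1$ that gives success probability $1/2$ is $\Theta(1/G)$, on every such instance, and it does not grow with $T$. For $k=0$, the theorem raises the failure probability in [BHP22] from a small constant to nearly one when values are concentrated. Forgiving any fixed number of items does not change this. Our algorithms exclude trading cycles of every length, while the lower bounds use only swaps.

The lower bounds come from a conflict that recurs at every time scale. After $t$ items, a swap-free allocation has fixed each agent's share of all future items to within $O(1/\sqrt t)$. The rankings leave an uncertainty of the same order about what those shares are. So each scale carries a constant risk of an imbalance that can never be repaired.

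We prove three further tight results.

- For uniform values, one-swap PO up to $k$ items costs $\Theta(1/(k+1)^2)$ expected welfare per item as $T\to\infty$, even without a fairness requirement (Corollary 11).
- An algorithm that knows neither $T$ nor the distributions, and is almost surely eventually envy-free on every i.i.d. instance, needs $\Omega(\sqrt{T\log\log T})$ deletions infinitely often. This order is attained (Theorem 13).
- For two agents with uniform values, envy-freeness and full Pareto optimality with high probability require $\omega(\sqrt T)$ deletions, even offline. That many suffice online (Theorem 14).

### 1.2 Related Work

The closest work is [BHP22], from which we take the model and the notion of one-swap PO. Algorithm 1 builds on their idea of estimating quantiles in epochs, and the second case in the proof of Theorem 7 extends their first-item argument.

Envy-freeness for random values was first studied by Dickerson et al. [DGK+14]. Allocating to the highest quantile appears in Kurokawa et al. [KPW16]. With cardinal values and known distributions, Bai and Gölz [BG22] and Zeng and Psomas [ZP20] combine fairness with exact Pareto optimality. Halpern et al. [HPZ26] show that an offline ranking rule agrees with welfare maximization on all but $\tilde O(\sqrt T)$ items in the i.i.d. case.

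Another line of work relaxes irrevocability, through reassignments [HPPZ19, HT26] or buffers [AGMP26], to obtain fairness on worst-case inputs. We are not aware of earlier work that determines how many items must be excepted for efficiency in the ordinal model.

Ordinal efficiency and its description by cycles are due to Bogomolnaia and Moulin [BM01]; see also [ABL+19]. Our proofs use the classical grid approximation of monotone sets [Dud99]. They also use the principle, which goes back at least to Farrell [Far64], that a mean cannot be located to within $O(1/\sqrt t)$ at all times at once.

## 2 Preliminaries

There are $n\ge2$ agents with additive valuations. Item $t$ arrives at step $t$. Agent $i$'s value $v_{i,t}$ is drawn from a distribution $D_i$ on $[0,1]$ with continuous CDF $F_i$ and mean $\mu_i$, independently across agents and items. The quantiles $Q_{i,t}=F_i(v_{i,t})$ are independent and uniform. Ties have probability zero and are ignored.

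At step $t$, an algorithm sees every agent's ranking of items $1,\dots,t$ and irrevocably assigns item $t$. It may use a random seed. Unless stated otherwise, it may depend on $T$ and on the distributions. The allocation after step $t$ is $A^t=(A_1^t,\dots,A_n^t)$.

The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. "With high probability" and $o(1)$ refer to $T\to\infty$. In the lower bounds they are uniform over algorithms.

**Fairness and efficiency.** An allocation is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. It is *PO* if no reallocation of its items helps some agent and harms none.

A *trading cycle* is a cyclic sequence of at least two items, held by distinct agents, in which each holder prefers the next item to her own. A *swap* is a trading cycle of length two. An allocation is *ordinally efficient* if it has no trading cycle, and *one-swap PO* if it has no swap.

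An efficiency property holds *up to $k$ items* if it holds after at most $k$ items are deleted. Envy is always measured before deletion. We write $\kappa_t$ for the least $k$ such that $A^t$ is one-swap PO up to $k$ items. It is nondecreasing in $t$.

**Gini coefficients.** For independent $X,X'\sim D_i$, let $G_i=\mathbb E|X-X'|/(2\mu_i)$. For example, $\mathrm{Unif}[1-w,1]$ has Gini coefficient $w/(6-3w)\le 1/3$. Number the agents so that $G_1\le\dots\le G_n$, and put $G=G_2$ and $\lambda=(k+1)G$.

An allocation of $T$ items is *$\varepsilon$-balanced* if both $|A_1|$ and $|A_2|$ are at least $\max_j|A_j|-\varepsilon T$.

**Lemma 2.** *With high probability, $\big|v_i(S)-\mu_i|S|\big|\le1.1\,G_i\mu_iT$ for all $i$ and all $S\subseteq[T]$. On this event, every EF allocation is $3G$-balanced.*

*Proof.* The deviation is at most the larger of $\sum_t(v_{i,t}-\mu_i)^+$ and $\sum_t(\mu_i-v_{i,t})^+$. In both sums, each term has mean $\mathbb E(X-\mu_i)^+\le\mathbb E(X-X')^+=G_i\mu_i$. The law of large numbers gives the first claim. If $i$ does not envy $j$, that claim gives $|A_j|-|A_i|\le2.2\,G_iT$. ∎

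**An ideal rule.** Given a bonus $b\in[0,1]$, agent $i$'s *adjusted quantile* is $Q_{i,t}+b\,\mathbb I[i=1]$. The agent $w_t$ with the largest one is the *ideal winner* of item $t$. For $b=0$ this is quantile maximization. An item is *$y$-close* if two of its adjusted quantiles are within $y$ of each other. A union bound over pairs gives, for every $i$,
$$\Pr[\text{item $t$ is $y$-close}\mid Q_{i,t}]\le n^2y.\tag{1}$$

**Lemma 3.** *For $i\ne j$, let $\Delta_{ij}=\mathbb E\big[v_{i,t}(\mathbb I[w_t=i]-\mathbb I[w_t=j])\big]$. If $b=0$, then $\Delta_{ij}\ge G_i\mu_i/n$. If $b=G/(4n^3)$, then $\Delta_{ij}\ge b\mu_i$.*

*Proof.* Let $m$ be the expected maximum of $n$ draws from $D_i$. It is at least the expected maximum of two draws, which is $(1+G_i)\mu_i$. For $b=0$, symmetry gives
$$\Delta_{ij}=\frac mn-\frac{\mu_i-m/n}{n-1}=\frac{m-\mu_i}{n-1}\ge \frac{G_i\mu_i}{n}.$$

Now let $b=G/(4n^3)$. The bonus changes the winner only if two unadjusted quantiles are within $b$. For $i\ge2$, (1) therefore gives $\Delta_{ij}\ge(G/n-2n^2b)\mu_i\ge b\mu_i$.

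Agent 1 wins at quantile $q$ with probability $h(q)=\min(1,q+b)^{n-1}$. This function is nondecreasing, and $\int_0^1h=b+(1-b^n)/n$. Nondecreasing functions of $Q_{1,t}$ are nonnegatively correlated, so
$$\Delta_{1j}=\frac{\mathbb E[v_{1,t}(nh(Q_{1,t})-1)]}{n-1}\ge\mu_1\frac{nb-b^n}{n-1}\ge b\mu_1.\qquad∎$$

**Cited tools.** Besides textbook limit theorems and Chernoff bounds, we use three results. Here $\Phi$ is the standard normal CDF and $\gamma$ is standard Gaussian measure.

- *DKW inequality* [Mas90]. The empirical CDF of $m$ i.i.d. samples has uniform error greater than $x$ with probability at most $2e^{-2mx^2}$.
- *Gaussian isoperimetry* [Bor75]. The Euclidean $h$-neighborhood of a Borel set $W$ has measure at least $\Phi(\Phi^{-1}(\gamma(W))+h)$.
- *Relative VC bounds* [BBL05, Section 5]. Fix a class of finite VC dimension and draw $T$ i.i.d. points. With high probability, every set $P$ in the class contains between $T\Pr[P]/2-O(\log T)$ and $2T\Pr[P]+O(\log T)$ of them.

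## 3 Committed Shares

This section formalizes the shares to which an allocation commits the algorithm. We show that they can barely be changed, and that they depend on a quantity the algorithm cannot see. We use the coordinates $Z_{i,t}=\Phi^{-1}(Q_{i,t})$, so that each item is a standard Gaussian vector $Z_t\in\mathbb R^n$.

A *staircase system* is a family $U=(U_{ij})_{i\ne j}$ of Borel subsets of $\mathbb R^n$. Membership in $U_{ij}$ must depend only on $(z_i,z_j)$, and must be preserved when $z_i$ increases or $z_j$ decreases. Agent $i$'s *region* is $R_i(U)=\bigcap_{j\ne i}U_{ij}$.

Let $S_t$ be the lexicographically first set of $\kappa_t$ items whose deletion leaves $A^t$ without swaps. Define the system $U^t$ by
$$U^t_{ij}=\bigcup_{g\in A_i^t\setminus S_t}\{z:\ z_i\ge Z_{i,g},\ z_j\le Z_{j,g}\}.$$
A point of $U^t_{ij}\cap U^t_{ji}$ would exhibit a swap between two undeleted items. Hence these two sets are disjoint, and so are the regions $R_i(U^t)$. Every undeleted item lies in its holder's region. We call $\sigma_i^t=\gamma(R_i(U^t))$ agent $i$'s *committed share*.

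**Lemma 4.** *There are events $\mathcal E(r,t)$ of probability at least $1-e^{-r}$, for integers $r,t\ge1$, and random variables $\zeta_T\to0$ almost surely, such that the following hold for every algorithm and every agent $i$.*

*(a) On $\mathcal E(r,t)$, if $T\ge t$ and $\kappa_T\le r$, then $|\sigma_i^t-\sigma_i^T|\le C(r/t+1/r)$.*

*(b) $\big|\sigma_i^T-|A_i^T|/T\big|\le\kappa_T/T+\zeta_T$.*

Next, let $u=(1,-1,0,\dots,0)/\sqrt2$ and
$$M_t=\frac1t\sum_{g\le t}\langle Z_g,u\rangle .$$
Let $\mathcal H_t$ be generated by the seed and the centered points $Z_g-M_tu$ for $g\le t$. Equivalently, it is generated by the seed and the points $Z_g-\langle Z_1,u\rangle u$ for $g\le t$, so $(\mathcal H_t)$ is a filtration. A common translation preserves rankings, so $A^t$ and $S_t$ are $\mathcal H_t$-measurable.

The mean of a Gaussian sample is independent of its residuals. This gives two facts.

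- $M_t\sim N(0,1/t)$ is independent of $\mathcal H_t$.
- For $t'>t$, the difference $M_t-M_{t'}\sim N(0,1/t-1/t')$ is independent of $\mathcal H_t$ and is $\mathcal H_{t'}$-measurable.

The next lemma says that equalizing two committed shares amounts to guessing $M_t$.

**Lemma 5.** *There is $K=K(n)$ such that, for every algorithm, every $t$ and every $0<\delta\le1/K$, some $\mathcal H_t$-measurable $a$ has the following property. If $\sigma_1^t,\sigma_2^t\ge\frac1{2n}$ and $|\sigma_1^t-\sigma_2^t|\le\delta$, then $|M_t-a|\le K\delta$.*

Both lemmas are proved in Appendix A. To combine them, let $\mathcal B_T$ be the event that $\kappa_T\le k$ and $A^T$ is $\varepsilon$-balanced. Take $r\ge k+1$ and
$$\varepsilon+r/t+1/r\le\delta\le c_0,$$
where $c_0=c_0(n)$ is small. On $\mathcal B_T\cap\mathcal E(r,t)\cap\{k/T+\zeta_T\le\delta\}$, Lemma 4 gives $\sigma_1^t,\sigma_2^t\ge1/n-C\delta\ge\frac1{2n}$ and $|\sigma_1^t-\sigma_2^t|\le C\delta$. Lemma 5 then provides a constant $K_1=K_1(n)\ge1$ and an $\mathcal H_t$-measurable $a$ such that
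$$\Pr\big[\mathcal B_T\text{ and }|M_t-a|>K_1\delta\big]\le e^{-r}+o(1).\tag{2}$$

## 4 A Bounded Number of Exceptions

We begin with the impossibility results and then give matching algorithms. The proofs missing from this section are in Appendix B.

### 4.1 Impossibility Results

Applying (2) at many scales between $t\approx(k+1)^2$ and $t\approx1/\varepsilon^2$ shows that balance is unlikely.

**Theorem 6.** *There is $\theta=\theta(n)>0$ such that, for all $k\ge0$ and $\varepsilon>0$, every algorithm satisfies*
$$\Pr[\kappa_T\le k\text{ and $A^T$ is $\varepsilon$-balanced}]\le C\big((k+1)\varepsilon\big)^\theta+o(1).$$
*In particular, $p_k\le C\lambda^\theta$.*

When $\lambda$ is large, the decisive scale is $t\approx k/G$.

**Theorem 7.** *If $G\le1/3$, then $1-p_k\ge e^{-C(1+\lambda)}$ for every $k\ge0$.*

### 4.2 Matching Algorithms

Under *scale $\ell$*, agent $i$'s *bid* for an item is the fraction of items $1,\dots,2^\ell$ that she ranks weakly below it, plus $b$ if $i=1$. The item's *$\ell$-winner* is the highest bidder, with ties going to the lowest index. Our first algorithm improves its scale for as long as it can afford to disagree with its past decisions.

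> **Algorithm 1** (budget $k$, bonus $b$)
>
> 1. Start with scale $0$ and an empty set $S$ of marked items.
> 2. Give each arriving item to its winner under the current scale.
> 3. After item $2^j$, for $j\ge1$, and unless frozen, let $S'$ consist of $S$ and all items so far that are not held by their $j$-winner. If $|S'|\le k$, set $S=S'$ and switch to scale $j$. Otherwise *freeze*: keep the current scale forever.

**Theorem 8.** *Algorithm 1 is ordinally efficient up to $k$ items after every step. With $b=0$, it uses no knowledge of $T$ or the distributions, and with probability at least $1-Ce^{-c(k+1)G_1}$ it is EF for all sufficiently large $T$. With $b=G/(4n^3)$, that probability is at least $1-Ce^{-c\lambda}$.*

The main step is to show that the algorithm rarely freezes on an inaccurate scale.

**Lemma 9.** *Fix $k\ge0$, $b\in[0,1]$ and $x\in(0,1]$. There are a time $t_0$ and an event of probability at least $1-Ce^{-c(k+1)x}$ on which the following holds. Run with any budget of at least $k$, Algorithm 1 gives every item after $t_0$ to an agent whose adjusted quantile is within $2x$ of the largest.*

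For small $\lambda$, we use a rule with only $n-1$ thresholds. Put $\tau_i^*=1-1/i$ and $m=\max\{1,\lfloor(k/(24n))^2\rfloor\}$.

> **Algorithm 2** (budget $k$)
>
> 1. At step $t\le m$, the *benchmark* of agent $i\ge2$ is her $\lceil\tau_i^*t\rceil$-th worst item among the first $t$. After step $m$, the benchmarks stay fixed.
> 2. Offer each item to agents $n,n-1,\dots,2$ in turn. The first who weakly prefers it to her benchmark receives it. If there is none, agent 1 receives it.

**Theorem 10.** *With probability at least $c\min(1,\lambda)^{n-1}$, Algorithm 2 is ordinally efficient up to $k$ items at all times and EF for all sufficiently large $T$.*

*Proof of Theorem 1.* Let $\lambda\le1/2$. Theorem 10 gives $p_k\ge c\lambda^{n-1}\ge\lambda^C$. Theorems 6 and 7 give $p_k\le C\lambda^\theta$ and $p_k\le1-c$. A geometric mean of these two bounds, with a small enough weight on the first, is at most $\lambda^{c'}$ for a constant $c'>0$.

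Let $\lambda\ge1/2$. Theorem 7 gives $1-p_k\ge e^{-3C\lambda}$. Theorems 8 and 10 give $1-p_k\le Ce^{-c\lambda}$ and $1-p_k\le1-c$, which combine in the same way. ∎

**Remark.** The results also cover algorithms that may reassign at most $k$ items and must end exactly one-swap PO. For the upper bounds, move each exceptional item to the agent chosen by the current rule. This does not affect our envy margins, which are linear in $T$. For the lower bounds, the initial assignments have $\kappa_T\le k$ and envy at most $2k$, and our proofs tolerate envy $o(T)$.

Theorem 6 makes no reference to fairness, so it also limits welfare. Define the *loss* at time $T$ as $\frac1T\big(\sum_t\max_iv_{i,t}-\sum_iv_i(A_i^T)\big)$.

**Corollary 11.** *For identically distributed agents, Algorithm 1 with $b=0$ has expected loss at most $C/(k+1)^2+o(1)$. For $\mathrm{Unif}[0,1]$ values, every algorithm with $\kappa_T\le k$ with high probability has expected loss at least $c/(k+1)^2-o(1)$.*

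## 5 A Growing Number of Exceptions

We now ask what it costs to make the failure probability vanish. With a known horizon, any growth of the budget is enough. The proofs for this section are in Appendix C.

**Corollary 12.** *Suppose that $G\le1/3$ and $T$ is known. EF and one-swap PO up to $k(T)$ items are achievable together with high probability if and only if $k(T)\to\infty$.*

The answer changes for a single infinite run that must work for every distribution. Such a run has to keep correcting its shares, and each correction conflicts with the items already allocated.

**Theorem 13.** *Suppose an algorithm depends on neither $T$ nor the distributions. Suppose also that on every i.i.d. instance it is almost surely EF for all large $T$. Then, almost surely,*
$$\limsup_{T\to\infty}\frac{\kappa_T}{\sqrt{T\ln\ln T}}\ge c.$$
*Conversely, on every instance, Algorithm 1 with $k=\infty$ and $b=0$ is almost surely, for all large $T$, EF and ordinally efficient up to $C\sqrt{T\ln\ln T}$ items. For identically distributed agents it is also PO up to that many items.*

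Finally, Corollary 12 does not extend from one-for-one trades to arbitrary trades.

**Theorem 14.** *For two agents with $\mathrm{Unif}[0,1]$ values, EF and PO up to $k(T)$ items are achievable together with high probability if and only if $k(T)/\sqrt T\to\infty$. The condition is necessary even if the algorithm sees the rankings of all $T$ items before it allocates.*

## 6 Conclusion

For a fixed number of agents and $G\le1/3$, the conflict between envy-freeness and one-swap PO is governed by the product $(k+1)G$. We determine the exponents in Theorem 1 only up to constants depending on $n$, and their exact values remain open. It is also open how the number of necessary exceptions scales with $n$, and how the answer changes when values are correlated across agents.

## References

[ABL+19] H. Aziz, P. Biró, J. Lang, J. Lesca, J. Monnot. Efficient reallocation under additive and responsive preferences. *Theoretical Computer Science*, 2019.

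[AGMP26] G. Amanatidis, G. Giaconi, E. Markakis, N. Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159.

[BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[BG22] Y. Bai, P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *IJCAI*, 2022.

[BHP22] G. Benadè, D. Halpern, A. Psomas. Dynamic fair division with partial information. *NeurIPS*, 2022. Journal version: *Operations Research* 73(4):1876–1896, 2025. Theorem numbers refer to the conference version.

[BM01] A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

[DGK+14] J. Dickerson, J. Goldman, J. Karp, A. Procaccia, T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.

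[Dud99] R. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[Far64] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[HPPZ19] J. He, A. Procaccia, A. Psomas, D. Zeng. Achieving a fairer future by changing the past. *IJCAI*, 2019.

[HPZ26] D. Halpern, A. Psomas, S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.

[HT26] Y. Huang, N. Teh. Online fair division with upgrade recourse. arXiv:2610.16943.

[KPW16] D. Kurokawa, A. Procaccia, J. Wang. When can the maximin share guarantee be guaranteed? *AAAI*, 2016.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[ZP20] D. Zeng, A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. *EC*, 2020.

# Appendix

## A Proofs Missing from Section 3

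### A.1 Proof of Lemma 4

Cut each axis into $r$ intervals of Gaussian measure $1/r$. Given a staircase system $U$, let $U^+_{ij}$ be the union of the cells of the $(z_i,z_j)$-grid that meet $U_{ij}$. Let $U^-_{ij}$ be the union of those contained in it. Both $U^+$ and $U^-$ are staircase systems made of grid cells, which we call *grid systems*. An $r\times r$ grid has $\binom{2r}r\le4^r$ monotone subsets, so there are at most $4^{n^2r}$ grid systems.

If a cell meets $U_{ij}$, then every cell with a strictly larger $i$-index and a strictly smaller $j$-index is contained in $U_{ij}$. Each of the $2r-1$ antidiagonals therefore has at most one cell in $U^+_{ij}\setminus U^-_{ij}$. It follows that
$$\gamma\big(R_i(U^+)\setminus R_i(U^-)\big)\le2n/r.\tag{3}$$

**Part (a).** Call a point *uncovered* by a system if it lies in none of the system's regions. Let $\mathcal E(r,t)$ be the event that every grid system whose uncovered set has measure at least $16n^2r/t$ leaves more than $2r$ of $Z_1,\dots,Z_t$ uncovered. By a Chernoff bound, one system violates this with probability at most $e^{-2n^2r}$. A union bound shows that $\mathcal E(r,t)$ fails with probability at most $4^{n^2r}e^{-2n^2r}\le e^{-r}$.

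Assume $\mathcal E(r,t)$ and $\kappa_T\le r$. Let $U_{ij}=U^t_{ij}\cap U^T_{ij}$, so that $R_i(U)=R_i(U^t)\cap R_i(U^T)$. Assignments are irrevocable, so $U$ covers every item of $[t]\setminus(S_t\cup S_T)$. Hence $U^+$ leaves at most $2r$ of the first $t$ items uncovered. By (3), the uncovered set of $U$ has measure at most $16n^2r/t+2n^2/r$.

The regions of $U^t$ are disjoint, as are those of $U^T$. So the symmetric difference of $R_i(U^t)$ and $R_i(U^T)$ is uncovered by $U$, which proves (a).

**Part (b).** Let $\zeta_{T,r}$ be the largest difference between empirical and Gaussian measure over all regions of grid systems with parameter $r$. Put $\zeta_T=\inf_r(\zeta_{T,r}+2n/r)$. The strong law gives $\zeta_T\to0$ almost surely. By (3), the fraction of items in $R_i(U^T)$ is within $\zeta_T$ of $\sigma_i^T$. The number of these items is within $\kappa_T$ of $|A_i^T|$. ∎

### A.2 Proof of Lemma 5

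The translated system $\tilde U=U^t-M_tu$ is built from the centered points, so it is $\mathcal H_t$-measurable. Define the continuous functions $f_i(m)=\gamma(R_i(\tilde U)+mu)$. Then $\sigma_i^t=f_i(M_t)$. By the monotonicity of the regions, $f_1$ is nonincreasing and $f_2$ is nondecreasing. Let
$$I=\Big\{m:\ f_1(m),f_2(m)\ge\tfrac1{2n},\ \ |f_1(m)-f_2(m)|\le\delta\Big\}.$$
It suffices to show that $I$ has diameter at most $K\delta$. We can then take $a=\min I$, or $a=0$ if $I$ is empty.

Fix $m\in I$ and $h\in(0,1]$. Fix also the coordinates $z_3,\dots,z_n$, and let $W$ be the corresponding slice of $R_2(\tilde U)+mu$ in the $(z_1,z_2)$-plane. This slice is disjoint from the planar set $\tilde U_{12}+mu$, whose measure is at least $f_1(m)$. So $\gamma(W)\le1-\frac1{2n}$.

The set $W$ is closed under decreasing $z_1$ and increasing $z_2$. Therefore $W+hu$ contains the $(h/\sqrt2)$-neighborhood of $W$. Gaussian isoperimetry gives
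$$\gamma(W+hu)\ge\Phi\big(\Phi^{-1}(\gamma(W))+h/\sqrt2\big)\ge(1+ch)\,\gamma(W).$$
The last step holds because $(\ln\Phi)'$ is positive and decreasing, and hence bounded below on $(-\infty,\Phi^{-1}(1-\frac1{2n})+1]$.

Integrating over slices gives $f_2(m+h)\ge f_2(m)+ch/(2n)$. Take $K=5n/c$ and $h=K\delta\le1$. Then $(f_2-f_1)(m+h)\ge-\delta+2.5\delta>\delta$. Since $f_2-f_1$ is nondecreasing, $I$ has no point at or beyond $m+K\delta$. ∎

## B Proofs Missing from Section 4

### B.1 Proof of Theorem 6

Put $\nu=(k+1)\varepsilon$. We may assume that $\nu$ is smaller than any required constant. Define
$$\beta=\Pr[|N(0,1)|>4K_1],\qquad L=\big\lceil\sqrt{48/\beta}\,\big\rceil,\qquad r_j=L^j\big\lceil(k+1)/\sqrt\nu\,\big\rceil,\qquad t_j=r_j^2 .$$
Let $J$ be the largest index with $r_J\le1/\varepsilon$. Since $r_0\le2\sqrt\nu/\varepsilon$, we have $J\ge c\ln(1/\nu)$.

For each $j\le J$, apply (2) with $r_j$, $t_j$ and $\delta=3/r_j\le3\sqrt\nu$. This gives $\mathcal H_{t_j}$-measurable variables $a_j$. Outside an event of probability $2e^{-1/\sqrt\nu}+o(1)$, the event $\mathcal B_T$ implies
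$$|M_{t_j}-a_j|\le3K_1/r_j\quad\text{for all }j\le J.\tag{4}$$
It remains to bound the probability of (4).

For $j<J$, let $X_j$ indicate that $|M_{t_j}-M_{t_{j+1}}-a_j|>4K_1/r_j$, and note that $X_j$ is $\mathcal H_{t_{j+1}}$-measurable. Given $\mathcal H_{t_j}$, the variable $r_j(M_{t_j}-M_{t_{j+1}})$ is a centered Gaussian of variance $1-L^{-2}$. Among intervals of a given length, the centered one has the most mass. Hence
$$\Pr[X_j=1\mid\mathcal H_{t_j}]\ge\Pr\big[|N(0,1)|>4K_1(1+L^{-2})\big]\ge\beta-L^{-2}\ge0.9\beta .$$
Here we used $(1-L^{-2})^{-1/2}\le1+L^{-2}$, and that $2y\,\Phi'(y)\le1$ for all $y$. Thus $\sum_jX_j$ stochastically dominates $\mathrm{Bin}(J,0.9\beta)$, and $\Pr[\sum_jX_j<\beta J/2]\le e^{-cJ}$.

Let $W_j=r_jM_{t_j}$. If (4) holds and $X_j=1$, then $|M_{t_{j+1}}|>K_1/r_j$, so $|W_{j+1}|>L$. The Gaussian vector $(W_1,\dots,W_J)$ has covariances $L^{-|i-j|}$, so its covariance matrix has norm at most 3. Consequently $\mathbb E\exp(\sum_jW_j^2/12)\le2^{J/2}$, and
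$$\Pr\Big[\sum_{j=1}^JW_j^2\ge L^2\beta J/2\Big]\le2^{J/2}e^{-L^2\beta J/24}\le e^{-J}.$$
So (4) has probability at most $e^{-cJ}+e^{-J}$. Altogether,
$$\Pr[\mathcal B_T]\le e^{-cJ}+e^{-J}+2e^{-1/\sqrt\nu}+o(1)\le C\nu^\theta+o(1).$$
The bound on $p_k$ follows from Lemma 2 with $\varepsilon=3G$. ∎

### B.2 Proof of Theorem 7

Since $p_k$ is nondecreasing in $k$, we may increase $k$ until $\lambda\ge1$. This adds at most 2 to $\lambda$. It then suffices to prove $1-p_k\ge e^{-C\lambda}$. Let $g_0=g_0(n)\le c_0/5$ be a small constant.

**Case I: $G\le g_0$.** Apply (2) with $r=k+1$, $t=\lceil r/G\rceil$, $\varepsilon=3G$ and $\delta=5G$. This is allowed because $r/t\le G$ and $1/r\le G$. Also $G^2t\le2\lambda$. Since $M_t$ is independent of $a$,
$$\Pr[|M_t-a|>5K_1G]\ge\Pr\big[|N(0,1)|>5K_1\sqrt{2\lambda}\big]\ge e^{-C_2\lambda},$$
where $C_2$ does not depend on $g_0$. By (2) and Lemma 2, the algorithm fails with probability at least $e^{-C_2\lambda}-e^{-\lambda/G}-o(1)$. If $g_0\le1/(C_2+1)$, this is at least $\frac12e^{-C_2\lambda}-o(1)$.

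**Case II: $g_0<G\le1/3$.** Put $t=nk+1$ and $\eta=1/(10n)$. Let $i$ be the first agent who holds at least $k+1$ of the first $t$ items. Her identity depends only on the seed and the rankings, which are independent of the sorted quantiles. So with probability $\eta^{nt}$, all of her first $t$ quantiles are below $\eta$, and all the first $t$ quantiles of the other agents exceed $1-\eta$. Suppose this happens and $\kappa_T\le k$.

At least one of her first $k+1$ items is not in $S_T$. Consider a later item whose quantile exceeds $\eta$ for $i$ and is below $1-\eta$ for everyone else. Unless it goes to $i$, it forms a swap with that undeleted item. So all but $k$ such items go to $i$. Outside an event of probability $o(1)$, the other agents therefore receive at most $0.11T$ items in total.

Choose $j\in\{1,2\}\setminus\{i\}$. By Lemma 2, agent $j$ values everything outside $A_i^T$ at no more than $(0.11+1.1/3)\mu_jT<0.48\mu_jT$. Her total value is $(1+o(1))\mu_jT$, so she envies $i$. Thus $1-p_k\ge\eta^{nt}\ge e^{-C(k+1)}\ge e^{-C\lambda/g_0}$. ∎

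### B.3 Proof of Lemma 9

Put $z=(k+1)x$ and $\alpha=1/(64n^2)$. We may assume $\alpha z\ge1$, since otherwise the bound is vacuous for large $C$. Let $J\ge0$ be the largest integer with $2^J\le\alpha(k+1)/x$, so that $2^Jx^2\ge\alpha z/2$. Set $t_0=2^J$ and
$$x_\ell=x\cdot2^{\frac23\max(J-\ell,\,0)}.$$

Let $e_\ell$ be the largest uniform error, over all agents, of the empirical CDF of the first $2^\ell$ quantiles. Under scale $\ell$, every bid is within $e_\ell$ of the corresponding adjusted quantile. We have $2^\ell x_\ell^2\ge2^Jx^2\,2^{|J-\ell|/3}$, so DKW gives
$$\Pr[e_\ell>x_\ell\text{ for some }\ell]\le4n\sum_{d\ge0}\exp(-\alpha z\,2^{d/3})\le Ce^{-\alpha z}.$$

Let $P$ consist of item 1 together with, for each $\ell<J$, the $2x_\ell$-close items among $2^\ell+1,\dots,2^{\ell+1}$. Then $|P|-1$ is a sum of independent indicators. By (1), its mean is at most
$$\sum_{\ell<J}2^\ell\cdot2n^2x_\ell\le2n^2x\,2^J\sum_{d\ge1}2^{-d/3}\le\frac{k+1}8 .$$
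A Chernoff bound gives $\Pr[|P|>k]\le e^{-k+(e-1)(k+1)/8}\le Ce^{-z/2}$.

Suppose $e_\ell\le x_\ell$ for all $\ell$, and $|P|\le k$. We show by induction on $j\le J$ that check $j$ has $S'\subseteq P$, so that the algorithm does not freeze there. An item outside $P$ that has arrived by then was allocated under the scale $\ell<j$ of its own epoch, and it is not $2x_\ell$-close. Both $e_\ell$ and $e_j$ are at most $x_\ell$. So its holder and its $j$-winner both equal its ideal winner, and it is not marked.

After $t_0$, the algorithm therefore uses only scales $\ell\ge J$. Each of these has error at most $x$, which proves the lemma. ∎

### B.4 Proof of Theorem 8

At all times, every item outside $S$ is held by its winner under the current scale, and $|S|\le k$. Define agent $i$'s *score* for an item as the pair (bid, $-i$), ordered lexicographically. In a trading cycle of unmarked items, each holder scores the next item at least as high as her own. The next item's holder scores it strictly higher still. Scores would thus increase strictly around the cycle, which is impossible.

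For envy-freeness, let $d=G_1/n$ if $b=0$, and $d=b$ if $b=G/(4n^3)$. Lemma 3 gives $\Delta_{ij}\ge d\mu_i$. Apply Lemma 9 with $x=d/(5n^2)$. On its event, every item after $t_0$ that is not $2x$-close goes to its ideal winner. Hence
$$v_i(A_i^T)-v_i(A_j^T)\ge-2t_0+\sum_{t\le T}v_{i,t}\big(\mathbb I[w_t=i]-\mathbb I[w_t=j]-2\,\mathbb I[t\text{ is $2x$-close}]\big).\tag{5}$$
The summands are i.i.d. By (1), their mean is at least $(d-4n^2x)\mu_i>0$. The strong law completes the proof. ∎

### B.5 Proof of Theorem 10

**Fixed thresholds.** First suppose that the benchmarks have fixed quantiles $\tau_2,\dots,\tau_n$. Then there is no trading cycle. Indeed, the highest-numbered agent in a cycle would have been offered the next item, and she would have accepted it.

Agent $i\ge2$ receives each item with probability $s_i=(1-\tau_i)\prod_{j>i}\tau_j$. Agent 1 receives it with probability $s_1=\prod_{j\ge2}\tau_j$. At $\tau=\tau^*$, all these probabilities equal $1/n$. Suppose that
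$$\tau_i^*<\tau_i\le\tau_i^*+G/(4n^2)\quad\text{for all }i\ge2.\tag{6}$$
Then $|s_i-1/n|\le G/(4n)$ for all $i$. Also, $s_1/s_i=\prod_{2\le j\le i}\tau_j/(1-\tau_i)>1$ for $i\ge2$. Agent 1's values are independent of the allocation, so she strictly prefers her own bundle in expectation.

Now take $i\ge2$. The function $\phi(\tau)=\int_\tau^1(F_i^{-1}(q)-\mu_i)\,dq$ is concave, and $\int_0^1\phi=G_i\mu_i/2$. So $\phi(1/2)\ge G_i\mu_i/2$. Since $\tau_i\ge1/2$, her expected value for an item she accepts is at least $(1+G)\mu_i$. Her expected value for an item that goes to any given other agent is at most $\mu_i$. As $(1-G/4)(1+G)>1+G/4$, she too strictly prefers her own bundle in expectation.

By the strong law, (6) therefore gives EF for all large $T$ almost surely, however the first $m$ items are allocated.

**The first $m$ items.** Let $\tau_i^s$ be the quantile of agent $i$'s benchmark at step $s\le m$. For $t\le s$, exchangeability gives
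$$\Pr[Q_{i,t}\text{ lies weakly between }\tau_i^*\text{ and }\tau_i^s]\le\frac{\mathbb E\big|\mathrm{Bin}(s,\tau_i^*)-\lceil\tau_i^*s\rceil\big|+1}{s}\le\frac3{\sqrt s}.$$
Item $t<m$ disagrees with the final rule only if some $Q_{i,t}$ lies weakly between $\tau_i^t$ and $\tau_i^m$. If $m=1$, there are no disagreements. Otherwise their expected number is at most $\sum_{t<m}6n/\sqrt t\le12n\sqrt m\le k/2$.

So with probability at least $1/2$, there are at most $k$ disagreements. This event depends only on the rankings of the first $m$ items. It is therefore independent of the order statistics $\tau_2^m,\dots,\tau_n^m$, which are also mutually independent.

**The final thresholds.** The density of $\tau_i^m$ at $q$ is $m\Pr[\mathrm{Bin}(m-1,q)=\lceil\tau_i^*m\rceil-1]$. Suppose $0\le q-\tau_i^*\le1/(4n^2\sqrt m)$. Then $q\in[\frac12,1-\frac1{2n}]$, and the specified binomial value is within $O(\sqrt m)$ of the mean. By Stirling's formula, the density is at least $c\sqrt m$.

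Since $\sqrt m\ge c(k+1)$, condition (6) holds with probability at least $c\min(1,\lambda)^{n-1}$. Multiplying by $1/2$ finishes the proof. ∎

### B.6 Proof of Corollary 11

Let $F$ be the common CDF. On the event of Lemma 9, an item $t>t_0$ loses at most $\sum_{i\ne j}(v_{i,t}-v_{j,t})^+\,\mathbb I[Q_{i,t}-Q_{j,t}\le2x]$. Each term has expectation
$$\int_0^1\Pr[v_{j,t}\le y<v_{i,t},\ Q_{i,t}-Q_{j,t}\le2x]\,dy\le4x^2,$$
because the two quantiles must lie within $2x$ of $F(y)$, on opposite sides of it. So the lim sup of the loss exceeds $4n^2x^2$ with probability at most $Ce^{-c(k+1)x}$. The loss is at most 1, so integrating this tail and applying reverse Fatou gives the upper bound.

For the lower bound, choose $\varepsilon=c/(k+1)$ so that the bound of Theorem 6 is at most $1/2+o(1)$. With probability at least $1/2-o(1)$, the allocation is then not $\varepsilon$-balanced. The bundle sizes under welfare maximization differ by $o(T)$, so the two allocations disagree on at least $(\varepsilon/2-o(1))T$ items. By (1), at most $(\varepsilon/4+o(1))T$ items are $\varepsilon/(4n^2)$-close. For uniform values, every other disagreement loses at least $\varepsilon/(4n^2)$. The loss is thus at least $\varepsilon^2/(16n^2)-o(1)$ with probability at least $1/2-o(1)$. ∎

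## C Proofs Missing from Section 5

### C.1 Proof of Corollary 12

If $k(T)$ is bounded along a subsequence, Theorem 7 bounds the failure probability away from zero along it.

If $k(T)\to\infty$, run Algorithm 1 with budget $k(T)$ and $b=0$. For each fixed $k$, inequality (5) holds on one event for all budgets of at least $k$. So the failure probability is at most $Ce^{-c(k+1)G_1}+o(1)$. Since $k$ is arbitrary, it tends to zero. ∎

### C.2 Proof of Theorem 13

**Lower bound.** The allocation is the same function of the quantiles and the seed for every distribution. Envy-freeness under $\mathrm{Unif}[1-1/m,1]$ implies $|A_i|\ge(1-1/m)|A_j|$. Using this for every integer $m$ shows that $|A_i^T|/T\to1/n$ almost surely.

Put $\psi(t)=\sqrt{\ln\ln t/t}$ and $t_j=256^j$ for $j\ge1$, so that $\psi(t_{j+1})/\psi(t_j)\to1/16$. Fix a small $\alpha>0$. Let $\mathcal L$ be the event that $\kappa_T\le\alpha T\psi(T)$ for all large $T$. We show that $\Pr[\mathcal L]=0$.

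Let $r_j=\lceil\alpha t_{j+1}\psi(t_{j+1})\rceil$. By Borel–Cantelli, $\mathcal E(r_j,t_j)$ almost surely holds for all large $j$. Note that $1/r_j=o(\psi(t_j))$. On $\mathcal L$, Lemma 4(a) therefore gives $|\sigma_i^{t_j}-\sigma_i^{t_{j+1}}|\le C\alpha\psi(t_j)$ for large $j$. Lemma 4(b) gives $\sigma_i^{t_j}\to1/n$. Summing the increments yields $|\sigma_i^{t_j}-1/n|\le C\alpha\psi(t_j)$.

For small enough $\alpha=\alpha(n)$, Lemma 5 now provides $\mathcal H_{t_j}$-measurable variables $a_j$ such that, almost surely on $\mathcal L$,
$$|M_{t_j}-a_j|\le\psi(t_j)/4\quad\text{for all large }j.$$
The law of the iterated logarithm gives $|M_{t_{j+1}}|\le2\psi(t_{j+1})\le\psi(t_j)/4$ for large $j$. Hence, almost surely on $\mathcal L$, only finitely many of the events
$$\mathcal X_j=\big\{|M_{t_j}-M_{t_{j+1}}-a_j|>\psi(t_j)/2\big\}$$
occur.

On the other hand, $\mathcal X_j\in\mathcal H_{t_{j+1}}$ and
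$$\Pr[\mathcal X_j\mid\mathcal H_{t_j}]\ge\Pr\big[|N(0,1)|>\sqrt{\ln\ln t_j}\,\big]\ge c/j.$$
By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal X_j$ occur almost surely. So $\Pr[\mathcal L]=0$.

**Upper bound.** With $k=\infty$, items $2^\ell+1,\dots,2^{\ell+1}$ are allocated under scale $\ell$. Put $y_\ell=\sqrt{\ln(\ell+2)/2^\ell}$, and let $e_\ell$ be as in B.3. By DKW, (1), Chernoff bounds and Borel–Cantelli, two things hold almost surely for all large $\ell$. First, $e_\ell\le y_\ell$. Second, at most $4n^2y_\ell2^\ell$ of these items are $2y_\ell$-close.

Summing over $\ell$, the algorithm disagrees with quantile maximization on at most $C\sqrt{T\ln\ln T}$ items for all large $T$. By Lemma 3 and the strong law, it is eventually EF. Once those items are deleted, the holders' quantiles would increase strictly around any trading cycle, so there is none. For identically distributed agents, the remaining allocation maximizes welfare and is therefore PO. ∎

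### C.3 Proof of Theorem 14

**Sufficiency.** Run Algorithm 1 with $k=\infty$ and $b=0$. Every item after the first is independent of the scale $\ell$ used for it. By (1) and DKW, it is misallocated with probability at most $2n^2\,\mathbb E[e_\ell]\le C2^{-\ell/2}$. So the expected number of disagreements with welfare maximization is $O(\sqrt T)$. Markov's inequality and Theorem 13 finish this direction.

**Necessity.** Fix $\alpha>0$. We find $\beta>0$ such that, for large $T$, every algorithm fails to be EF and PO up to $\alpha\sqrt T$ items with probability at least $\beta$.

View the items as points $(v_1,v_2)$ of the unit square. Call a sample *nice* if it has the following properties.

- The ratios $v_2/v_1$ are positive and distinct, and each agent's total value is at least $0.49T$.
- For each $i$, the items with $v_i\ge\frac32v_{3-i}$ are worth at most $0.23T$ to agent $i$. (The expectation is $2T/9$.)
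- Every subset $P$ of the square cut out by at most four half-planes contains between $T\,\mathrm{area}(P)/2-\sqrt T$ and $2T\,\mathrm{area}(P)+\sqrt T$ items.

The sample is nice with high probability.

*Claim. Let $T$ be large. On a nice sample, an allocation that is EF and PO up to $\alpha\sqrt T$ items agrees, on all but $(\alpha+7)\sqrt T$ items, with the rule "agent 1 receives the item iff $v_2<\rho v_1$" for some $\rho\in[\frac23,\frac32]$.*

Let $B$ be the PO allocation left after deletion. By EF, $v_i(B_i)\ge0.245T-\alpha\sqrt T$. Sort the items of $B$ by increasing $v_2/v_1$. Let $B^*$ give agent 1 the shortest prefix worth at least $v_1(B_1)$ to her, and give the rest to agent 2. Then $B^*$ follows the stated rule for some $\rho>0$, and
$$v_1(B_1)\le v_1(B_1^*)\le v_1(B_1)+1,\qquad v_2(B_2)-1\le v_2(B_2^*)\le v_2(B_2).$$
The last inequality holds because $B$ is PO. The one before it holds because the allocation whose prefix is one item shorter is also PO.

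Both agents get more than $0.23T$ in $B^*$, so niceness forces $\rho\in[\frac23,\frac32]$. Summing over the items on which $B$ and $B^*$ differ,
$$\sum|\rho v_1-v_2|=\rho\big(v_1(B_1^*)-v_1(B_1)\big)+v_2(B_2^*)-v_2(B_2)\le\tfrac32.$$
At most $\frac32\sqrt T$ terms exceed $1/\sqrt T$. By niceness, at most $5\sqrt T$ terms do not. This proves the claim.

Let $H$ be a large constant, depending on $\alpha$, and put $h=H/\sqrt T$. Let $\varphi$ be the piecewise linear function through $(0,0)$, $(\frac12,\frac12+h)$ and $(1,1)$. Replacing each $v_1$ by $\varphi(v_1)$ preserves the rankings. With the same seed, it therefore preserves the allocation. The modified sample has a density $\Lambda$ with respect to the original law, and for large $T$,
$$\mathbb E[\Lambda^2]=(1-4h^2)^{-T}\le e^{5H^2}.$$

Suppose the failure probability is below $\beta$. Then the event that the sample is nice and the algorithm succeeds has probability at least $1-2\beta$. By Cauchy–Schwarz, the modified sample lies in this event with probability at least $1-\sqrt{2\beta e^{5H^2}}$. For small enough $\beta$, both samples lie in it with positive probability. In that case the claim gives $\rho,\rho'\in[\frac23,\frac32]$ such that the rules $v_2<\rho v_1$ and $v_2<\rho'\varphi(v_1)$ disagree on at most $(2\alpha+14)\sqrt T$ items.

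The function $\rho'\varphi(x)-\rho x$ is linear on $[0,\frac12]$ and on $[\frac12,\frac35]$, and its two slopes differ by $4h\rho'\ge2h$. So on some subinterval of length $1/20$ it has constant sign and a slope of absolute value at least $h$. Over that subinterval, the region between the two graphs lies in the unit square, is cut out by four half-planes, and has area at least $h/800$. By niceness, it contains at least $(H/1600-1)\sqrt T$ items, and the two rules disagree on all of them. This is a contradiction once $H>1600(2\alpha+15)$. ∎
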